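# Separate and Joint Weak Continuity in Ky Fan Inequalities and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study what is excluded when the bifunction of a Ky Fan inequality in an infinite-dimensional Hilbert space is required to be jointly weakly continuous. Our bifunctions are defined on an open convex set and vanish on the diagonal. They are weakly continuous in the first variable, and convex and lower semicontinuous in the second. For a pseudomonotone bifunction, we consider the points that are not unconstrained solutions and at which joint continuity on the diagonal fails, along sequences kept away from the boundary. On the interior of this set, the diagonal subdifferential can be rescaled to a monotone operator. For a monotone bifunction, the failure on the diagonal is described by a single skew bilinear form on weakly null sequences. This form need not come from a linear operator, and we find the exact threshold. Let $B$ be a compact positive operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The everywhere defined mappings $F$ such that $F$ and $B-F$ are monotone all give separately weakly continuous bifunctions. They are all sums of a skew linear operator and a completely continuous mapping if and only if $\lambda_n\ln n\to0$.

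**Keywords** Ky Fan's inequality · Joint weak continuity · Pseudomonotone bifunction · Diagonal subdifferential · Completely continuous mapping · Kalton–Peck map

## 1 Introduction

The Ky Fan inequality [1] asks for a point $x^*$ of a convex set $C$ such that $f(x^*,y)\ge0$ for all $y\in C$. It covers convex minimization, variational inequalities and Nash games [2]. In a Hilbert space, the only weak continuity needed by the existence theory is upper semicontinuity in the first variable. Convergence proofs for explicit methods often ask for more. Vuong, Strodiot and Nguyen [3] assume that $f$ is *jointly* weakly continuous. For their linesearch algorithms they require this on $\Delta\times\Delta$, where $\Delta$ is an open convex set containing $C$. When $f(x,y)=\langle F(x),y-x\rangle$, this amounts to the complete continuity of $F$, which later work on variational inequalities has replaced by weak-to-weak continuity [4, 5].

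Our purpose is to find out what the word "jointly" excludes. There is an obvious example. If $J$ is a skew-adjoint linear isometry, then $\langle Jx,y\rangle$ is monotone and weakly continuous in each variable, but it is jointly weakly continuous at no point. (Namioka's theorem [6] gives points of joint continuity only for restrictions to weakly compact sets.) One may add to $J$ a completely continuous monotone mapping. One may also multiply by a positive weakly continuous function, as in [5, Example 2.1]. Which features of these examples are forced?

We prove three results. First, rescaled monotonicity is forced. Suppose that $f$ is pseudomonotone on $\Delta$, weakly continuous in $x$, and convex and lower semicontinuous in $y$. Then its diagonal subdifferential can be rescaled to a monotone operator on the interior of the singular set defined in Sect. 3. Secondly, if $f$ is also monotone, skew bilinearity is forced in the limit. As a consequence, joint weak continuity at one diagonal point implies it at all of them. Thirdly, the linear operator $J$ is *not* forced, even for Lipschitz continuous monotone mappings. In the class where $F$ and $B-F$ are monotone, with $B$ compact and positive, it always exists exactly when the eigenvalues of $B$ are $o(1/\ln n)$.

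We know of no earlier study of this question. The closest results on generalized monotonicity assume algebraic structure. Debreu and Koopmans [7] for functions, and Crouzeix and Hassouni [8] for operators, showed that generalized convexity or monotonicity of a separable object strongly constrains its factors. We borrow their idea of balancing one variable against another, with weakly null sequences supplying the second variable. Bianchi, Hadjisavvas and Schaible [9] obtained positive multiples of skew affine maps on $\mathbb R^n$ from the pseudomonotonicity of both $F$ and $-F$. Equivalence of operators under positive rescaling is studied in [10].

The logarithm is familiar from twisted Hilbert spaces [11, 12], and from the sharp $\ln n$ bound for approximating near-isometries of the $n$-dimensional ball by isometries [13, 14]. Our counterexample is built from a truncated form of the Kalton–Peck map [12].

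Sect. 2 introduces the functionals that measure the failure of joint continuity. Pseudomonotone bifunctions are treated in Sect. 3 and monotone ones in Sect. 4. Sect. 5 is devoted to variational inequalities and the logarithmic threshold.

## 2 Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, $\Delta\subset H$ is nonempty, open and convex, and $f:\Delta\times\Delta\to\mathbb R$. For a convex set $C\subset\Delta$ and a multivalued operator $A$, we write

$$E(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},$$

$$\mathrm{VI}(A,C)=\{x\in C:\exists a\in A(x)\text{ with }\langle a,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Weak continuity is always understood sequentially. Thus $f$ is *jointly weakly continuous at* $(x,y)$ if $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $\Delta$. A mapping $F$ is *completely continuous* if $x_n\rightharpoonup x$ implies $F(x_n)\to F(x)$ in norm. We use the following conditions.

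(A1) $f(x,x)=0$ for all $x\in\Delta$;

(A2) $f$ is pseudomonotone on $\Delta$: $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A3s) $f(\cdot,y)$ is weakly continuous on $\Delta$ for all $y\in\Delta$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous on $\Delta$ for all $x\in\Delta$.

Condition (A3s) replaces the joint continuity of [3]. Note that we impose the other conditions on $\Delta$, whereas [3] imposes them on $C$. Conditions (A1), (A3s) and (A4) are in force in the rest of this section. Each $f(x,\cdot)$ is then continuous, so the *diagonal subdifferential*

$$T(x)=\{g\in H: f(x,y)\ge\langle g,y-x\rangle\ \ \forall y\in\Delta\}$$

is nonempty. The first proposition is a form of the Banach–Steinhaus theorem for convex functions; see [15].

**Proposition 2.1** *Let $K\subset\Delta$ be weakly compact and let $y\in\Delta$. The functions $f(z,\cdot)$, $z\in K$, have a common Lipschitz constant on some ball centered at $y$. In particular, $f(x_n,y_n)\to f(x,y)$ when $x_n\rightharpoonup x$ and $y_n\to y$ in $\Delta$.*

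*Proof* Since $K$ is weakly sequentially compact, the family is pointwise bounded by (A3s). Its supremum is finite, convex and lower semicontinuous on $\Delta$, hence continuous. The family is therefore uniformly bounded above near $y$ and bounded below at $y$, and convexity gives the Lipschitz bound. For the last assertion, take $K=\{x\}\cup\{x_n:n\in\mathbb N\}$. □

*Remark 2.1* It is stated in [3, Proposition 2.1] that pointwise convergence of continuous convex functions to a continuous convex function is uniform on some ball. This is not so, as the functions $\langle e_n,\cdot\rangle$ show for an orthonormal sequence $\{e_n\}$. The functionals introduced next measure this lack of uniformity for the sections $f(x_n,\cdot)$.

Let $W$ be the space of weakly null sequences $u=\{u_n\}$ in $H$, with $\|u\|=\sup_n\|u_n\|$. For $x\in\Delta$, let $W_x$ consist of those $u\in W$ with $x+u_n\in\Delta$ for all $n$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and set

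$$\hat f(x+u,y+v)=\lim_{\mathcal U}f(x+u_n,y+v_n)\in[-\infty,+\infty],\qquad u\in W_x,\ v\in W_y.$$

By (A3s), $\hat f(x+u,y)=f(x,y)$. For $g\in T(x)$ and $u\in W_x$, let $\Lambda(x,g,u)$ be the set of continuous linear functionals $G$ on $W$ such that

$$\hat f(x+u,y+v)\ge\langle g,y-x\rangle+G(v)\qquad\forall y\in\Delta,\ \forall v\in W_y.\tag{1}$$

Finally, for each $x\in\Delta$ we fix $r(x)>0$ such that the closed ball with center $x$ and radius $r(x)$ lies in $\Delta$, and we put

$$\theta(x,g)=\frac1{r(x)}\sup\big\{\|G\|:\ \|u\|\le r(x),\ G\in\Lambda(x,g,u)\big\}.$$

**Proposition 2.2** *For all $x\in\Delta$, $g\in T(x)$ and $u\in W_x$, the set $\Lambda(x,g,u)$ is nonempty, and $\theta(x,g)<\infty$.*

*Proof* Consider $\Phi(y,v)=\hat f(x+u,y+v)$ on the convex set $\{(y,v):y\in\Delta,\ v\in W_y\}$, which is a neighborhood of $(x,0)$ in $H\times W$. By Proposition 2.1, the subgradients of the functions $f(x+u_n,\cdot)$ at $x$ are uniformly bounded, so $\Phi>-\infty$. The function $\Phi$ is convex, is Lipschitz continuous near $(x,0)$, and vanishes at that point.

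Its directional derivative at $(x,0)$ is thus a continuous sublinear functional on $H\times W$. Since $\Phi(y,0)=f(x,y)$, it majorizes $(d,0)\mapsto\langle g,d\rangle$. The Hahn–Banach theorem gives a dominated linear extension $(d,v)\mapsto\langle g,d\rangle+G(v)$, and (1) follows.

Now apply Proposition 2.1 to the closed ball with center $x$ and radius $r(x)$. We get a constant $L$ such that $G(v)\le\hat f(x+u,x+v)\le L\|v\|$ for all $\|u\|\le r(x)$, all $G\in\Lambda(x,g,u)$ and all small $v$. Hence $\theta(x,g)\le L/r(x)$. □

## 3 Pseudomonotone Bifunctions

In this section, $f$ satisfies (A1), (A2), (A3s) and (A4). Let $Z=E(f,\Delta)=\{x:0\in T(x)\}$ be the set of unconstrained solutions. We call $x\in\Delta\setminus Z$ *singular* if there are sequences $x_n\rightharpoonup x$ and $y_n\rightharpoonup x$ in $\Delta$ such that

$$\inf_n\operatorname{dist}(y_n,H\setminus\Delta)>0\qquad\text{and}\qquad f(x_n,y_n)\not\to0.$$

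The distance condition is void when $\Delta=H$. We denote the set of singular points by $N$ and its interior by $D$.

We first show that pseudomonotonicity transfers a failure of joint continuity from one point to another.

**Proposition 3.1** *Let $u\in W_x$, $v\in W_y$, $h\in T(y)$ and $G'\in\Lambda(y,h,v)$. If $\hat f(x+u,y+v)>0$, then $\|G'\|\,\|u\|\ge\langle h,x-y\rangle$.*

*Proof* By (1) and (A2), $\langle h,x-y\rangle+G'(u)\le\hat f(y+v,x+u)\le0$. □

Repeating this transfer along a segment gives the main estimate.

**Proposition 3.2** *Let $g\in T(x)$ and $h\in T(y)$, and put $a=\langle g,x-y\rangle$ and $b=\langle h,x-y\rangle$. Suppose that $b>0$. Then $a>0$, and*

$$\theta(y,h)\ge\frac ba\,\frac{\|G\|}{r_0}\tag{2}$$

*whenever $r_0>0$, $u\in W_x$, $\|u\|\le r_0$ and $G\in\Lambda(x,g,u)$. In particular, $a\,\theta(y,h)\ge b\,\theta(x,g)$.*

*Proof* For $t\in[0,1]$, let $x^t=x+t(y-x)$ and choose $g^t\in T(x^t)$, with $g^0=g$ and $g^1=h$. Put $\phi(t)=\langle g^t,x-y\rangle$. For $t<1$ we have $f(y,x^t)\ge(1-t)b>0$, so (A2) gives

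$$-(1-t)\phi(t)\le f(x^t,y)<0.$$

Thus $\phi>0$ on $[0,1]$, and $a=\phi(0)>0$.

We may assume that $c_0=\|G\|/(r_0a)$ is positive. Fix $c\in\,]0,c_0[$. For an integer $m\ge3$, choose numbers $c_0>c_1>\dots>c_m>c$. Set $r_m=r(y)$ and $r_1=\dots=r_{m-1}=\rho$, where $\rho>0$ is determined by

$$\sum_{i=1}^mc_ir_{i-1}r_i=1.$$

Then $(m-2)c\rho^2\le1$. We take $m$ so large that $\rho$ is less than the distance from the segment $[x,y]$ to $H\setminus\Delta$. Define $t_0=0$ and $t_i=t_{i-1}+c_ir_{i-1}r_i$, so that $t_m=1$.

Starting from $u^0=u$ and $G^0=G$, we construct $u^i$ and $G^i\in\Lambda(x^{t_i},g^{t_i},u^i)$ with

$$\|u^i\|\le r_i\qquad\text{and}\qquad\|G^i\|\ge c_ir_i\phi(t_i).\tag{3}$$

Suppose that (3) holds for some $i<m$. Since $c_{i+1}<c_i$, there is $u^{i+1}\in W$ with $\|u^{i+1}\|\le r_{i+1}$ and

$$G^i(u^{i+1})>c_{i+1}r_ir_{i+1}\phi(t_i)=(t_{i+1}-t_i)\phi(t_i).$$

By the choice of the radii, the sequence $x^{t_{i+1}}+u^{i+1}$ lies in $\Delta$. By (1),

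$$\hat f(x^{t_i}+u^i,\,x^{t_{i+1}}+u^{i+1})>0.$$

Take any $G^{i+1}\in\Lambda(x^{t_{i+1}},g^{t_{i+1}},u^{i+1})$. Proposition 3.1 gives $r_i\|G^{i+1}\|\ge(t_{i+1}-t_i)\phi(t_{i+1})$, which is (3) for $i+1$.

For $i=m$, (3) yields $\theta(y,h)\ge cb$. Letting $c\uparrow c_0$, we obtain (2). The last assertion follows by taking $r_0=r(x)$. □

**Theorem 3.1** *Let $f$ satisfy (A1), (A2), (A3s) and (A4). Then $N\subset\overline D$, and there is a monotone multivalued operator $A$ on $\Delta$, possibly with some empty values, such that:*

(i) *for $x\in\Delta$, every element of $A(x)$ is a positive multiple of an element of $T(x)$;*

(ii) *for $x\in D$, every element of $T(x)$ is a positive multiple of an element of $A(x)$;*

(iii) *$E(f,C)=\mathrm{VI}(A,C)$ for every convex set $C\subset\Delta$ that meets $D$.*

*Proof* For $x\in\Delta\setminus Z$, let $L(x)$ be the set of $y\in\Delta$ such that $f(y,y+s(y-x))<0$ for some $s>0$ with $y+s(y-x)\in\Delta$. This set is disjoint from $Z$, and it is open by Proposition 2.1. Moreover,

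$$\langle h,x-y\rangle>0\qquad\forall y\in L(x),\ \forall h\in T(y).\tag{4}$$

Since $x\notin Z$, there is $w\in\Delta$ with $f(x,w)<0$. By continuity of $f(\cdot,w)$, the point $x+t(w-x)$ lies in $L(x)$ for all small $t>0$. In particular, $x\in\overline{L(x)}$.

Let $N_0$ be the set of $x\in\Delta\setminus Z$ for which some $\Lambda(x,g,u)$ contains a nonzero functional. We proceed in three steps.

*Step 1. $N_0\subset N\subset\overline{N_0}$.*

If $0\ne G\in\Lambda(x,g,u)$, then $\hat f(x+u,x+v)\ge G(v)>0$ for some arbitrarily small $v$. Hence $N_0\subset N$.

Now let $x\in N$. After passing to subsequences, we have $u,v\in W_x$ with $\hat f(x+u,x+v)\ne0$, where $x+v$ stays at positive distance from $H\setminus\Delta$. If this value is negative, every $G\in\Lambda(x,g,u)$ satisfies $G(v)<0$, so $x\in N_0$.

Suppose that it is positive. Take $w$ with $f(x,w)<0$, and put

$$y=x+\varepsilon^2(w-x),\qquad z=x-\varepsilon(w-x),\qquad v'=(1+\varepsilon)v.$$

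For small $\varepsilon>0$, we have $y\in L(x)$, $z\in\Delta$ and $v'\in W_y$. Convexity gives

$$(1+\varepsilon)\hat f(x+u,x+v)\le\hat f(x+u,y+v')+\varepsilon f(x,z).$$

Therefore $\hat f(x+u,y+v')>0$ for small $\varepsilon$. By (4) and Propositions 2.2 and 3.1, $y\in N_0$. Letting $\varepsilon\to0$, we get $x\in\overline{N_0}$.

*Step 2. $N\subset\overline D$.*

We claim that

$$x\in N,\quad h\in T(y),\quad\langle h,x-y\rangle>0\quad\Longrightarrow\quad\theta(y,h)>0.\tag{5}$$

Indeed, by Step 1 we can replace $x$ by a nearby point of $N_0$ while keeping the strict inequality, and then apply (2).

For $x\in N$, (4) and (5) give $L(x)\subset N_0\subset N$. Since $L(x)$ is open, it lies in $D$. Hence $x\in\overline D$.

*Step 3. Construction of $A$.*

Set $A(x)=\{0\}$ for $x\in Z$, and

$$A(x)=\{g/\theta(x,g):\ g\in T(x),\ \theta(x,g)>0\}\qquad\text{for }x\notin Z.$$

Then (i) holds. Consider $g/\theta(x,g)\in A(x)$ and $h/\theta(y,h)\in A(y)$, with $x,y\notin Z$. In the notation of Proposition 3.2, monotonicity requires $a/\theta(x,g)\ge b/\theta(y,h)$. That proposition gives this when $b>0$ and, after exchanging the two points, when $a<0$. The remaining case $b\le0\le a$ is trivial. If $y\in Z$, then (A2) gives $\langle g,y-x\rangle\le f(x,y)\le0$ for all $g\in T(x)$. Thus $A$ is monotone.

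If $y\in D$ and $h\in T(y)$, then $h\ne0$ and $y+\varepsilon h\in D$ for small $\varepsilon>0$. By (5), $\theta(y,h)>0$, which proves (ii).

The inclusion $\mathrm{VI}(A,C)\subset E(f,C)$ follows from (i), and clearly $C\cap Z\subset\mathrm{VI}(A,C)$. Let $y\in E(f,C)\setminus Z$. Since $y$ minimizes the continuous convex function $f(y,\cdot)$ on $C$, there is $h\in T(y)$, necessarily nonzero, with $\langle h,x-y\rangle\ge0$ for all $x\in C$. Take $x\in C\cap D$ and apply (5) to $x+\varepsilon h$, with $\varepsilon>0$ small. We get $\theta(y,h)>0$, so $y\in\mathrm{VI}(A,C)$. □

*Remark 3.1* The singular set can be nonempty and proper. On $\mathbb R\times\ell_2$, with $J$ a skew-adjoint isometry, take

$$f\big((s,x),(t,y)\big)=t-s+\max\{-s,0\}\langle Jx,y\rangle.$$

On $\{s<0\}$, this comes from a positive multiple of the monotone mapping $(-1/s,Jx)$. On $\{s\ge0\}$ it is monotone, and it is negative when $t<0\le s$. Hence all our conditions hold, and $N=\{s<0\}$.

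*Remark 3.2* A monotone rescaling need not exist for jointly continuous bifunctions. On $\mathbb C=\mathbb R^2$, let

$$F(z)=\Big(1+i\sqrt{\max\{|z|^2-1,0\}}\Big)z,\qquad f(z,z')=\langle F(z),z'-z\rangle.$$

On the unit disc, $F$ is the identity. For $z=e^{i\varphi}/\cos\alpha$ with $0\le\alpha<\pi/2$, the sign of $f(z,z')$ is that of $\langle e^{i(\varphi+\alpha)},z'\rangle-1$. This is negative if $|z'|<1$. If $z'=e^{i\varphi'}/\cos\alpha'$ and $f(z,z')\ge0$, then $\varphi'+\alpha'-\varphi\in[\alpha,\alpha+2\alpha']$ modulo $2\pi$, which gives $f(z',z)\le0$. So $f$ is pseudomonotone.

Suppose that $\mu F$ is monotone for a positive function $\mu$. Comparing $e^{-it}$ with $1-i$ and with $1/2$, we find, for small $t>0$,

$$\mu(\tfrac12)\,\frac{2\cos t-1}{4-2\cos t}\le\mu(e^{-it})\le\mu(1-i)\,\frac{2(1-\cos t)}{\cos t+\sin t-1}.$$

This is impossible as $t\downarrow0$. Composition with an orthogonal projection onto a plane transfers the example to $H$.

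## 4 Monotone Bifunctions

We now strengthen (A2) to monotonicity, that is, $f(x,y)+f(y,x)\le0$ on $\Delta\times\Delta$. The functionals in (1) can then be identified, and they do not depend on the base point.

**Theorem 4.1** *Let $f$ be monotone and satisfy (A1), (A3s) and (A4). There is a skew-symmetric bilinear form $\beta$ on $W$ such that*

$$\hat f(x+u,x+v)=\beta(u,v)\qquad\forall x\in\Delta,\ \forall u,v\in W_x.\tag{6}$$

*It vanishes whenever one of its arguments tends to zero in norm. If $\Delta=H$, then*

$$\hat f(x+u,y+v)=f(x,y)+\beta(u,v)\qquad\forall x,y\in H,\ \forall u,v\in W.\tag{7}$$

*Proof* Choose $g_x\in T(x)$ for each $x$, and $G_{x,u}\in\Lambda(x,g_x,u)$ for each $u\in W_x$. From (1) and monotonicity,

$$\langle g_x,y-x\rangle+G_{x,u}(v)\le\hat f(x+u,y+v)\le\langle g_y,y-x\rangle-G_{y,v}(u).\tag{8}$$

*Step 1. The form at a fixed point $x$.*

Write $G_u=G_{x,u}$, and call $u$ small if $\|u\|\le r(x)$. By (8),

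$$G_u(v)+G_v(u)\le0\qquad\forall u,v\in W_x.\tag{9}$$

For small $u$ and $v$, the left-hand sides of (9) for the four pairs $(\pm u,\pm v)$ add up to zero. Each is therefore zero, so $G_u(v)=-G_v(u)$.

For $u,v\in W$, put $\beta_x(u,v)=G_{tu}(v)/t$, where $t>0$ makes $tu$ small. This is linear in $v$, and equals $-G_v(u)$ for small $v$. Hence it is independent of $t$, bilinear and skew-symmetric.

For any $u\in W_x$ and small $v$, (9) reads $G_u(v)\le\beta_x(u,v)$. Both sides are linear in $v$, so $G_u=\beta_x(u,\cdot)$. Now (8) gives (6) with $\beta_x$ in place of $\beta$.

*Step 2. The form does not depend on $x$.*

Let $\|u\|$ and $\|v\|$ be less than the distance from $[x,y]$ to $H\setminus\Delta$. For $z,z'\in[x,y]$, (8) gives

$$\beta_z(u,v)-\beta_{z'}(u,v)\le\langle g_{z'}-g_z,z'-z\rangle.$$

We divide the segment into $m$ equal parts and add these inequalities, obtaining

$$\beta_x(u,v)-\beta_y(u,v)\le\frac1m\langle g_y-g_x,y-x\rangle.$$

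Letting $m\to\infty$, and then replacing $v$ by $-v$, we get $\beta_x=\beta_y=:\beta$. The assertion about sequences tending to zero in norm follows from (6), Proposition 2.1 and skew-symmetry.

*Step 3. The case $\Delta=H$.*

By (8), the convex function $v\mapsto\hat f(x+u,y+v)-\beta(u,v)$ is finite and bounded above on the whole vector space $W$. It is therefore constant, and its value at $v=0$ is $f(x,y)$. □

**Corollary 4.1** *Let $f$ be as in Theorem 4.1.*

(i) *If $f$ is jointly weakly continuous at one point of the diagonal, then it is so at every point of the diagonal. If also $\Delta=H$, it is so at every point of $H\times H$.*

(ii) *If $\Delta=H$, then $f$ is bounded and uniformly continuous on bounded sets, and the subgradients of $f(x,\cdot)$ at $y$ are uniformly bounded for $x,y$ in bounded sets.*

*Proof* In (i), formula (6) gives $\beta=0$. If joint continuity failed at $(x,y)$, we could pass to subsequences along which $f(x_n,y_n)$ stays away from $f(x,y)$. This would contradict (6) or (7).

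For (ii), every bounded sequence in $H\times H$ has a weakly convergent subsequence. Along it, the limit (7) is finite, and is unchanged by perturbations tending to zero in norm. This gives boundedness and uniform continuity. The subgradient bound follows from boundedness and convexity. □

Thus, for monotone bifunctions on the whole space, the subgradient bound for which [3, Proposition 4.3] is used needs only (A3s).

## 5 The Case of Variational Inequalities

We now take $f(x,y)=\langle F(x),y-x\rangle$, with $F:\Delta\to H$. Conditions (A1) and (A4) are automatic. Condition (A3s) is equivalent to separate weak continuity of $f$, and also to

$$x_n\rightharpoonup x\quad\Longrightarrow\quad F(x_n)\rightharpoonup F(x)\ \text{ and }\ \langle F(x_n),x_n-x\rangle\to0.\tag{10}$$

Joint weak continuity is equivalent to complete continuity of $F$. For the necessity, test it with $y_n=x+\varepsilon(F(x_n)-F(x))$, where $\varepsilon>0$ is small.

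If $F$ is monotone and satisfies (10), then (6) and linearity in $v$ give

$$\beta(u,v)=\lim_{\mathcal U}\langle F(x+u_n),v_n\rangle\qquad\forall x\in\Delta,\ \forall u\in W_x,\ \forall v\in W.\tag{11}$$

It remains to decide whether $\beta$ comes from a linear operator on $H$.

**Proposition 5.1** *Let $F:\Delta\to H$ be monotone and satisfy (10). Suppose that a bounded linear operator $J_0$ satisfies $\beta(u,v)=\lim_{\mathcal U}\langle J_0u_n,v_n\rangle$ on $W\times W$. Then $F-J$ is completely continuous, where $J=(J_0-J_0^*)/2$. Such a $J_0$ exists if $F$ is Fréchet differentiable at one point.*

*Proof* Since $\beta$ is skew-symmetric, $J$ also represents it. For $u\in W_x$, the sequence $v_n=F(x+u_n)-F(x)-Ju_n$ is weakly null. By (11),

$$\lim_{\mathcal U}\|v_n\|^2=\beta(u,v)-\beta(u,v)=0.$$

The same applies to every subsequence, so $v_n\to0$.

If $F'(x)$ exists, write $\beta(u,v)=\lim_{\mathcal U}\langle F(x+tu_n)-F(x),v_n\rangle/t$ for small $t>0$. Letting $t\downarrow0$ shows that $J_0=F'(x)$ represents $\beta$. □

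Without differentiability, the answer depends on a rate. From now on $\Delta=H$, and

$$B=\sum_{n\ge1}\lambda_n\langle\cdot,e_n\rangle e_n,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,\quad\lambda_n\to0,$$

where $\{e_n\}$ is orthonormal. We put $|x|_B=\langle Bx,x\rangle^{1/2}$, and denote by $\mathcal M(B)$ the set of mappings $F:H\to H$ such that

$$0\le\langle F(x)-F(y),x-y\rangle\le|x-y|_B^2\qquad\forall x,y\in H.\tag{12}$$

**Proposition 5.2** *Every $F\in\mathcal M(B)$ satisfies (10), and*

$$|\langle F(x+d)+F(x-d)-2F(x),w\rangle|\le4|d|_B|w|_B\qquad\forall x,d,w\in H.\tag{13}$$

*If $F(0)=0$, then $s(p,q):=\langle F(p),q\rangle+\langle F(q),p\rangle$ satisfies*

$$|s(p,q)|\le2\big(|p|_B^2+|q|_B^2\big).\tag{14}$$

*Proof* If $x_n\rightharpoonup x$, then $|x_n-x|_B\to0$, so (12) gives $\langle F(x_n),x_n-x\rangle\to0$. For $d\in H$ and $t>0$, monotonicity at the points $x_n$ and $x+td$, followed by (12), yields

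$$\limsup_n\langle F(x_n),d\rangle\le\langle F(x+td),d\rangle\le\langle F(x),d\rangle+t|d|_B^2.$$

Letting $t\downarrow0$ and using $\pm d$, we obtain (10).

If $F(0)=0$, then

$$s(p,q)=\langle F(p),p\rangle+\langle F(q),q\rangle-\langle F(p)-F(q),p-q\rangle.$$

Hence $-|p-q|_B^2\le s(p,q)\le|p|_B^2+|q|_B^2$, which implies (14). With the parallelogram law, these bounds also give

$$|\langle F(d)+F(-d),w\rangle|=|s(d,w)+s(-d,w)|\le2\big(|d|_B^2+|w|_B^2\big).$$

Replacing $w$ by $tw$, dividing by $t$ and minimizing over $t>0$, we get (13) at $x=0$. For the general case, apply this to $F(x+\cdot)-F(x)\in\mathcal M(B)$. □

The next proposition turns (13) into a linear approximation in finite dimension. Its first part is the classical dyadic argument for the Zygmund class [16], and the logarithmic loss is the analog of the one in [14].

**Proposition 5.3** *Let $j\ge1$ be an integer, let $V$ be a Euclidean space of dimension at most $4^j$, and let $\gamma$ be a standard Gaussian vector in $V$. Let $\psi:V\to\mathbb R$ be continuous, of at most quadratic growth, with $\psi(0)=0$ and*

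$$|\psi(x+d)+\psi(x-d)-2\psi(x)|\le M\|d\|\qquad\forall x,d\in V.$$

*Then, for $\|p\|\le1$,*

$$\big|\psi(p)-\mathbb E[\psi(\gamma)\langle\gamma,p\rangle]\big|\le M\big((j+2)\|p\|+1\big).$$

*Proof* Put $\Gamma(z,p)=\psi(z+p)-\psi(z)-\psi(p)$. This is the difference of two second differences centered at $(z+p)/2$, so $|\Gamma(z,p)|\le M(\|z\|+\|p\|)$. Second differences centered at $z+p$ and at $p$ give $|\Gamma(z,2p)-2\Gamma(z,p)|\le2M\|p\|$. Applying this $j$ times, we get

$$|\Gamma(z,p)|\le jM\|p\|+2^{-j}|\Gamma(z,2^jp)|\le M\big((j+1)\|p\|+2^{-j}\|z\|\big).$$

Since $\mathbb E\|\gamma\|\le2^j$, the smooth function $\Psi(p)=\mathbb E\psi(\gamma+p)$ satisfies

$$|\Psi(p)-\Psi(0)-\psi(p)|\le M\big((j+1)\|p\|+1\big).$$

Differentiating the Gaussian density gives $\Psi'(0)p=\mathbb E[\psi(\gamma)\langle\gamma,p\rangle]$. For a unit vector $e$, write $p+\gamma=z+\xi e$, where $\xi=\langle\gamma,e\rangle$ is independent of $z$. Then

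$$\begin{aligned}\Psi''(p)(e,e)&=\mathbb E\big[(\xi^2-1)\psi(z+\xi e)\big]\\&=\tfrac12\,\mathbb E\big[(\xi^2-1)\big(\psi(z+\xi e)+\psi(z-\xi e)-2\psi(z)\big)\big].\end{aligned}$$

The modulus of this is at most $\frac M2\,\mathbb E|(\xi^2-1)\xi|\le M$. Taylor's formula completes the proof. □

**Theorem 5.1** *Let $B$ and $\mathcal M(B)$ be as above. The following statements are equivalent:*

(i) *$\lambda_n\ln n\to0$;*

(ii) *every $F\in\mathcal M(B)$ is the sum of a bounded skew-adjoint linear operator and a completely continuous mapping;*

(iii) *every Lipschitz continuous $F\in\mathcal M(B)$ is the sum of a bounded linear operator and a completely continuous mapping.*

*Proof* Clearly (ii) implies (iii). Steps 1 and 2 show that (i) implies (ii). Steps 3 and 4 show that (iii) fails when (i) fails.

*Step 1. Linearization on one block.*

Assume (i), and let $F\in\mathcal M(B)$. Subtracting a constant, we may suppose that $F(0)=0$. For $k\ge0$, let $n_k=2^{2^k}$, let $Q_k$ be the orthogonal projection onto $\{e_1,\dots,e_{n_k}\}^\perp$, and let $P_k=Q_k-Q_{k+1}$. Put

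$$\varepsilon_k=\lambda_{n_k},\qquad\delta_l=\sup_{k\ge l}2^k\varepsilon_k.$$

Then $|Q_kx|_B^2\le\varepsilon_k\|x\|^2$, and $\delta_l\to0$ by (i).

Let $\gamma_k$ be a standard Gaussian vector in the range of $P_k$. For $p$ in that range and $w\in H$, define the bilinear expression

$$\pi_k(p,w)=\mathbb E\big[\langle F(\gamma_k),w\rangle\langle\gamma_k,p\rangle\big].$$

The function $\psi=\langle F(\cdot),w\rangle$ is continuous by (10), and has at most quadratic growth by (14). By (13), Proposition 5.3 applies to it with $j=2^k$ and $M=4\sqrt{\varepsilon_k}\,|w|_B$. For $\|p\|\le1$, we obtain

$$|\langle F(p),w\rangle-\pi_k(p,w)|\le4\sqrt{\varepsilon_k}\,|w|_B\big(3\cdot2^k\|p\|+1\big).\tag{15}$$

Now set

$$b_k(x,y)=\langle F(Q_kx),Q_ky\rangle,\qquad\sigma_k(x,y)=\pi_k(P_kx,Q_ky)-\pi_k(P_ky,Q_{k+1}x).$$

Expanding the definition of $s$, one checks that

$$\begin{aligned}(b_k-b_{k+1})(x,y)={}&s(Q_kx,Q_ky)-s(P_kx,Q_ky)-s(Q_{k+1}x,Q_ky)+s(Q_{k+1}x,P_ky)\\&+\langle F(P_kx),Q_ky\rangle-\langle F(P_ky),Q_{k+1}x\rangle.\end{aligned}$$

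Let $\|x\|,\|y\|\le1$. By (14), each of the first four terms has modulus at most $4\varepsilon_k$. Applying (15) to the last two, we get

$$|(b_k-b_{k+1}-\sigma_k)(x,y)|\le24\varepsilon_k+12\cdot2^k\sqrt{\varepsilon_k}\,\big(\|P_kx\|\,|Q_ky|_B+\|P_ky\|\,|Q_kx|_B\big).\tag{16}$$

*Step 2. Summation over the blocks.*

We have $\sum_{k\ge l}\varepsilon_k\le2\delta_l$, and $2^k\sqrt{\varepsilon_k}\le\sqrt{\delta_l}\,2^{k/2}$ for $k\ge l$. Moreover,

$$\sum_{k\ge l}2^k|Q_ky|_B^2\le\sum_{i\ge l}2^{i+1}\varepsilon_i\|P_iy\|^2\le2\delta_l,$$

and the same bound holds for $x$. Hence (16) and the Cauchy–Schwarz inequality give

$$\sum_{k\ge l}|(b_k-b_{k+1}-\sigma_k)(x,y)|\le(48+24\sqrt2)\delta_l\le82\,\delta_l.\tag{17}$$

Let $Q_\infty$ be the orthogonal projection onto $\{e_n:n\ge1\}^\perp$. By (10), $b_k(x,y)$ tends to $b_\infty(x,y)=\langle F(Q_\infty x),Q_\infty y\rangle$. This limit is linear in $y$ and skew-symmetric by (14), so it is bilinear.

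By (17), the series $\sigma=b_\infty+\sum_{k\ge0}\sigma_k$ converges when $\|x\|,\|y\|\le1$. It therefore converges everywhere to a bilinear form. Since $P_kQ_l=0$ for $k<l$, (17) also gives

$$|b_l(x,y)-\sigma(Q_lx,Q_ly)|\le82\,\delta_l\qquad\text{for }\|x\|,\|y\|\le1.\tag{18}$$

The mapping $F$ is bounded on the unit ball by (10), and $\sigma(x,y)=\sigma(Q_0x,Q_0y)$. Thus (18) with $l=0$ shows that $\sigma(x,y)=\langle J_0x,y\rangle$ for a bounded linear operator $J_0$.

Take $u,v\in W$ of norm at most one. For fixed $l$, the sequences $u_n-Q_lu_n$ and $v_n-Q_lv_n$ tend to zero in norm. By Theorem 4.1 and (11), $\beta(u,v)=\lim_{\mathcal U}b_l(u_n,v_n)$. Hence (18) yields

$$\Big|\beta(u,v)-\lim_{\mathcal U}\langle J_0u_n,v_n\rangle\Big|\le82\,\delta_l.$$

Letting $l\to\infty$ and applying Proposition 5.1, we obtain (ii).

*Step 3. Construction of a mapping when* (i) *fails.*

There are $c>0$ and integers $\nu_k$, with $\nu_1\ge8$ and $\nu_{k+1}\ge2\nu_k$, such that $\lambda_{\nu_k}\ln\nu_k\ge c$. Put

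$$m_k=\lfloor\nu_k/4\rfloor,\qquad\eta_k=\frac c{2\ln\nu_k}.$$

Let $V_k$ be spanned by $2m_k$ of the vectors $e_n$ with $\nu_k/2<n\le\nu_k$. These spaces are mutually orthogonal. We identify $V_k$ with $\mathbb C^{m_k}$, equipped with its real inner product. For $t>0$ and $z\in\mathbb C$, define

$$\ell_k(t)=\min\big\{\max\{0,\ln(1/t)\},\ \ln\sqrt{m_k}\big\},\qquad\varphi_k(z)=\big(1+i\,\ell_k(|z|)\big)z,$$

with $\ell_k(0)=\ln\sqrt{m_k}$.

We use the estimate of Cazenave and Haraux [17] for the logarithmic nonlinearity. If $0<|z'|\le|z|$, then

$$|z'|\,\big|\ell_k(|z|)-\ell_k(|z'|)\big|\le|z'|\ln\frac{|z|}{|z'|}\le|z-z'|.$$

Consequently, whenever $|z'|\le|z|$,

$$\varphi_k(z)-\varphi_k(z')=\big(1+i\,\ell_k(|z|)\big)(z-z')+\zeta,\qquad|\zeta|\le|z-z'|.$$

It follows that $\varphi_k$ has Lipschitz constant at most $2+\ln\sqrt{m_k}$, and that

$$0\le\langle\varphi_k(z)-\varphi_k(z'),z-z'\rangle\le2|z-z'|^2.$$

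Let $F$ act as $\eta_k\varphi_k$ on each complex coordinate of each $V_k$, and as zero on the component orthogonal to all the $V_k$. The numbers $\eta_k(2+\ln\sqrt{m_k})$ are bounded, so $F:H\to H$ is well defined and Lipschitz continuous. Since $2\eta_k\le\lambda_{\nu_k}$, we have $F\in\mathcal M(B)$.

*Step 4. This mapping has no linear part.*

Suppose that $F-J$ is completely continuous for some bounded linear $J$. Since $F(0)=0$ and the spaces $V_k$ are mutually orthogonal,

$$\tau_k:=\sup\{\|F(x)-Jx\|:x\in V_k,\ \|x\|=1\}\to0.$$

Let $a_1,\dots,a_{m_k}$ be the standard basis of $\mathbb C^{m_k}$. Then $F(a_j)=\eta_ka_j$, so $\|Ja_j\|\le\eta_k+\tau_k$. Consider the unit vectors $w=m_k^{-1/2}\sum_j\pm a_j$. The average of $\|Jw\|^2$ over all choices of signs is $m_k^{-1}\sum_j\|Ja_j\|^2$. Hence $\|Jw\|\le\eta_k+\tau_k$ for one such $w$.

Every coordinate of $w$ has modulus $m_k^{-1/2}$, so

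$$\eta_k\ln\sqrt{m_k}\le\|F(w)\|\le\eta_k+2\tau_k.$$

The left-hand side tends to $c/4$ and the right-hand side to zero. This contradiction shows that (iii) fails. □

*Remark 5.1* The bifunction built in Step 3 is monotone and separately weakly continuous. Since $F$ is Lipschitz continuous, it also satisfies the Lipschitz-type condition of [3]. By Proposition 5.1, it is not the sum of a bounded bilinear form and a jointly weakly continuous function, and $F$ is nowhere Fréchet differentiable.

Rescaling does not help. Suppose that $F=\mu\cdot(J+K)$, with $\mu$ positive and weakly continuous, $J$ bounded and linear, and $K$ completely continuous. Then $F(u_n)-\mu(0)Ju_n\to0$ for every $u\in W$, which Step 4 excludes. So $F$ is not among the examples described in the Introduction.

## 6 Conclusion

We have compared separate and joint weak continuity for bifunctions that are convex in the second variable on an open convex set. Under pseudomonotonicity on that set, the problem is a rescaled monotone one on the interior of the singular set. Under monotonicity, the failure of joint continuity on the diagonal is one skew bilinear form on weakly null sequences. For variational inequalities satisfying (12), this form always comes from a linear operator if and only if $\lambda_n\ln n\to0$. Our arguments need room for perturbations in all directions, and they do not cover bifunctions that are pseudomonotone only on a feasible set with empty interior.
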